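# The range of the extreme value limit for nonparametric $L$-1 profile control charts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A profile control chart detects local distortions through the largest standardized residual of a new profile. Wei, Zhao and Lin (2012) showed that this score keeps its known-model extreme value limit if $\lambda=o\{N^{4/9}(\log N)^{-4/3}\}$. Here $\lambda$ is the ratio of the centering constant to the scaling constant, $N$ is the number of Phase I measurements, and the location and scale functions have four derivatives. We determine how far this range extends when the profile centers and norming constants are given.

For regular independent errors, and for Gaussian ARMA errors without unit roots, no bounded estimators preserve the limit uniformly over a smoothness ball once $\lambda$ exceeds a large multiple of $N^{4/9}(\log N)^{5/9}$. For a class of nonclustering Gumbel tails that includes the normal, we construct estimators that preserve it up to a small multiple of the same quantity. The construction allows dependent errors if profiles are densely measured. For regular independent errors with power tails at two finite endpoints, the exact range is smaller, namely $\lambda=o(N^{4/9})$.

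*Key words and phrases:* Anti-concentration, extreme values, minimax lower bounds, profile control charts.

## 1. Introduction

A control chart is designed for known in-control parameters but is run with estimates of them. The resulting change in its false alarm rate is a long-standing concern in statistical process control. Jensen et al. (2006) survey the subject, and Gandy and Kvaløy (2013) adjust control limits by the bootstrap. In profile monitoring the unknown parameters are entire curves, which are much harder to estimate.

Wei, Zhao and Lin (2012), henceforth WZL, estimate a median curve and a median absolute deviation curve from $N$ Phase I measurements. One of their scores is the largest standardized residual of a Phase II profile of length $m$. Suppose the largest absolute error has an extreme value limit, with centering $\beta$ and scaling $\gamma$, and put $\lambda=\beta/\gamma$. Their Theorem 1(i) gives the score the same limit if $\lambda\Xi\to0$, where $\Xi$ bounds the uniform estimation error. The supporting theory is in Zhao, Wei and Lin (2014). With the best bandwidths, $\Xi\asymp N^{-4/9}(\log N)^{4/3}$.

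That argument makes the estimation error negligible at every location, as does other work on extremes of residuals [e.g., Girard, Stupfler and Usseglio-Carleve (2021)]. The optimal uniform rate of Stone (1982) then suggests a barrier at $\lambda\asymp(N/\log N)^{4/9}$, and the optimal pointwise rate suggests one at $N^{4/9}$. We know of no earlier lower bound for this problem.

For normal errors the limit can be carried past both barriers. With known centers and given norming constants, the boundary for bounded estimators has exact order

$$N^{4/9}(\log N)^{5/9}.$$

The exponent $4/9$ of WZL is therefore optimal, while their range can be enlarged by a factor of order $(\log N)^{17/9}$. Near the boundary, in the worst case, every method misplaces the control limits by many multiples of $\gamma$ at most locations. The limit survives because Gumbel tails combine these errors into a single number that can be estimated. For bounded errors with power tails no such repair exists, and the boundary is $N^{4/9}$.

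Section 2 gives the estimators and the theorems. Section 3 applies them to two families of errors and compares the methods with earlier ones. Section 4 discusses limitations. The conditions are collected in the Appendix, and complete proofs follow in the supplementary material.

## 2. Proposed methodology

### 2.1. Modeling Phase I profiles

#### 2.1.1. The location-scale model and the maximal deviation score

We observe $n$ independent profiles

$$Y_{i,j}=\mu(x_{i,j})+s(x_{i,j})e_{i,j},\qquad 1\le j\le m_i,\quad 1\le i\le n,\tag{1}$$

at $N=\sum_i m_i$ nonrandom locations in $[0,1]$. As in Zhao, Wei and Lin (2014), the profile centers are taken as known and removed. Each error sequence is a copy of one stationary process with $\operatorname{median}(e_0)=0$ and $\operatorname{median}|e_0|=1$. We also index the pooled data as $(x_j,Y_j)$, $j\le N$.

Fix an integer $r\ge2$ and a number $B\ge2$; WZL have $r=4$. Let $\Theta$ consist of the pairs $\mu,s\in C^r[0,1]$ with $s\ge1/B$ and with all derivatives of orders $0,\dots,r$ bounded by $B$.

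Phase I estimators are called *bounded* if $|\hat\mu|\le2B$ and $1/(2B)\le\hat s\le2B$. This excludes huge values that would make the score ignore the new profile. With probability tending to one, truncation to these ranges leaves uniformly consistent estimators unchanged.

An in-control Phase II profile is $Y_l^*=\mu(l/m)+s(l/m)e_l$, $l\le m$, with an independent copy of the error process. Its score, called $T^{(1)}$ by WZL, is

$$T=\max_{l\le m}\frac{|Y_l^*-\hat\mu(l/m)|}{\hat s(l/m)}.$$

Let $m=m_N\to\infty$, and suppose that constants $\beta=\beta_m\ge1$ and $\gamma=\gamma_m>0$ satisfy

$$\mathbb P\Big(\max_{l\le m}|e_l|\le\beta+\gamma z\Big)\to F(z)\tag{2}$$

for a continuous distribution function $F$. We say that estimators *attain the limit* if $\mathbb P(T\le\beta+\gamma z)\to F(z)$ for every $z$, uniformly over $\Theta$.

With all functions evaluated at $l/m$, define

$$\Delta_l^\pm=\frac{\beta(\hat s-s)\pm(\hat\mu-\mu)}{\gamma s},\qquad R_l=\frac{\hat s}{s}.$$

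Thus $\Delta_l^\pm$ are the standardized errors of the two control limits, in units of $\gamma$, and

$$T\le\beta+\gamma z\iff \pm e_l\le\beta+\gamma(\Delta_l^\pm+zR_l)\ \text{ for all $l$ and both signs.}\tag{3}$$

Finally, put $\lambda=\beta/\gamma$, $L=\log N$ and

$$\rho_N=(L/N)^{r/(2r+1)},\qquad \Lambda_N^0=N^{r/(2r+1)},\qquad \Lambda_N=L/\rho_N.$$

#### 2.1.2. Stepwise estimation

The estimators below are designed for Gumbel tails, for which $m\mathbb P(\pm e_0>\beta+\gamma z)\approx p_\pm e^{-z}$. They use $r,B,\beta,\gamma,p_\pm$ and no other knowledge of the error process.

Cut $[0,1]$ into $\lceil N^{3/10}\rceil$ equal *stripes* and discard every second one. Deal the rest cyclically into three groups.

**Step 1: Pseudo-observations.** Cut $[0,1]$ into $\lceil N^{1/4}\rceil$ equal cells. In each cell, let $\hat F$ be the empirical distribution function of the first group's responses. Among multiples of $1/N$, choose $\mu^\circ\in[-B,B]$ to minimize $|\hat F(\mu^\circ)-1/2|$, and then $s^\circ\in[1/B,B]$ to minimize $|\hat F(\mu^\circ+s^\circ)-\hat F(\mu^\circ-s^\circ)-1/2|$. With $\zeta=\lceil N^{7/8}\rceil/N$, put

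$$\hat f_t=\frac{\hat F(\mu^\circ+ts^\circ+\zeta)-\hat F(\mu^\circ+ts^\circ-\zeta)}{2\zeta},\qquad t=-1,0,1.$$

For each measurement of the other two groups in this cell, define

$$V_j=\mu^\circ+\frac{1/2-\mathbf 1\{Y_j\le\mu^\circ\}}{\hat f_0},$$

$$W_j=s^\circ+\frac{1/2-\mathbf 1\{\mu^\circ-s^\circ<Y_j\le\mu^\circ+s^\circ\}+(\hat f_1-\hat f_{-1})(\mu^\circ-V_j)}{\hat f_1+\hat f_{-1}}.$$

These one-step corrections, in the manner of Bickel (1975), are nearly unbiased for $\mu(x_j)$ and $s(x_j)$.

**Step 2: Pilot curves.** A *fit of width $b$* cuts $[0,1]$ into $1/b$ equal cells and fits a polynomial of degree $r-1$ in each by least squares. Let $h=1/\lceil(N/L)^{1/(2r+1)}\rceil$. Let $\bar\mu$ and $\bar s$ be the fits of width $h$ to the $V_j$ and $W_j$ of the second group.

**Step 3: Calibration.** Put $g_\pm=s\pm\mu/\beta$ and $\bar g_\pm=\bar s\pm\bar\mu/\beta$. Using the pilot curves multiplies the expected number of exceedances by approximately

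$$J=p_+J_++p_-J_-,\qquad J_\pm=\frac1m\sum_{l=1}^m e^{u_\pm(l/m)},\qquad u_\pm=\frac{\lambda(g_\pm-\bar g_\pm)}{\bar s}.$$

If $\lambda\rho_N\le L^{-1/4}$, set $\hat J=1$. Otherwise let $\epsilon=1/\{60(2r+1)\}$ and, for $0\le\nu\le\bar\nu=\lceil\frac23\log_2L\rceil$, put

$$h_\nu=2^{-\nu}h,\qquad a_\nu=\epsilon L2^{-\nu},\qquad D_\nu=\lceil5a_\nu\rceil.$$

Deal the stripes of the third group cyclically into subgroups labeled $(\nu,i)$, $1\le i\le D_\nu$. For large $N$ there are at most $L$ subgroups.

Fix a sign, and let $\tilde g^{\nu,i}_b$ be the fit of width $b$ to the values $W_j\pm V_j/\beta$ in subgroup $(\nu,i)$. Define

$$U_{0,i}=\frac{\lambda(\tilde g^{0,i}_{h}-\bar g_\pm)}{\bar s},\qquad U_{\nu,i}=\frac{\lambda(\tilde g^{\nu,i}_{h_\nu}-\tilde g^{\nu,i}_{h_{\nu-1}})}{\bar s}\quad(\nu\ge1),$$

$$Q_\nu=e^{-a_\nu}\sum_{d=0}^{D_\nu}\frac1{d!}\prod_{i=1}^d(a_\nu+U_{\nu,i}),\qquad \hat J_\pm=\frac1m\sum_{l=1}^m\prod_{\nu=0}^{\bar\nu}Q_\nu(l/m).\tag{4}$$

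Set $\hat J=p_+\hat J_++p_-\hat J_-$. The final estimators are

$$\hat\mu=\bar\mu,\qquad \hat s=(1+\lambda^{-1}\log\hat J)\,\bar s,\tag{5}$$

truncated so as to be bounded. If any expression is undefined, take $(\hat\mu,\hat s)=(0,1)$.

Each $Q_\nu$ estimates the exponential of one resolution level of $u_\pm$. Fine levels are noisy but small, so polynomials of low degree suffice for them. This keeps the variance of the product under control.

### 2.2. Validity of the control limits

The first theorem applies to all bounded estimators and requires no particular type of tail.

**Theorem 1.** *Assume that the pooled design is nearly uniform (Condition 2(a)). Assume also that the errors are independent with regular density, or Gaussian with spectral density bounded above and below (Condition 4). For every $C^r$ ball $\mathcal U\subset\Theta$ there is a constant $C$ such that* (i) *and* (ii) *hold for all large $N$, all $m$, all $\beta\ge1$, all $\gamma,z>0$ and all bounded estimators.*

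(i) *The score cannot concentrate:*

$$\inf_{(\mu,s)\in\mathcal U}\mathbb P(|T-\beta|\le z\gamma)\le\frac{Cz\Lambda_N}{\lambda}+\mathbb P\Big(\max_{l\le m}|e_l|>2\beta\Big).$$

(ii) *Neither can the errors of the individual limits:*

$$\inf_{(\mu,s)\in\mathcal U}\frac1m\sum_{l,\pm}\mathbb P(|\Delta_l^\pm|\le z)\le\frac{Cz\Lambda_N^0}{\lambda}.$$

(iii) *Under* (2), *there is a constant $C_*$ such that no bounded estimators attain the limit if $\limsup\lambda/\Lambda_N>C_*$. If $\lambda/\Lambda_N\to\infty$, then for any bounded estimators there is a fixed $(\mu,s)\in\Theta$ under which $|T-\beta|/\gamma\to\infty$ in probability along a subsequence.*

The second theorem reaches the order $\Lambda_N$. Its conclusion holds conditionally on the Phase I data.

**Theorem 2.** *Assume geometrically decaying dependence, a nearly uniform design whose profiles are dense if the errors are dependent, and a smooth error density (Conditions 1–3). Assume also the uniform, nonclustering Gumbel tails of Condition 5. There is $c_*>0$ such that, if $\lambda\le c_*\Lambda_N$, the estimators* (5) *satisfy*

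$$\sup_z\big|\mathbb P(T\le\beta+\gamma z\mid\text{Phase I})-\exp(-e^{-z})\big|\to0$$

*in probability, and $\|\hat\mu-\mu\|_\infty+\|\hat s-s\|_\infty=O_P(\rho_N)$. Both statements are uniform over $\Theta$.*

When both theorems apply and $\Lambda_N^0\ll\lambda\le c_*\Lambda_N$, Theorem 1(ii) supplies curves for which $|\Delta_l^\pm|$ diverges at most locations. Theorem 2 says that the false alarm probability is nevertheless asymptotically correct. This cannot happen for Weibull limits.

**Theorem 3.** *Assume Conditions 2(a) and 3. Let the errors be independent with regular density (Condition 4(a)) and have power tails at two finite endpoints (Condition 6). Then bounded estimators attaining the limit exist if and only if $\lambda=o(\Lambda_N^0)$.*

## 3. Application

### 3.1. Charts with normal and with bounded errors

For normal errors of variance $\sigma^2$, choose $\beta$ with $m\mathbb P(|e_0|>\beta)=1$ and put $\gamma=\sigma^2/\beta$. Then $\lambda\sim2\log m$.

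**Corollary 1.** *Assume Condition 2, and let the errors be a stationary Gaussian ARMA process whose polynomials have no roots on the unit circle. There are constants $0<c<C$ with the following properties.*

(i) *Bounded estimators attaining the Gumbel limit exist if $\log m\le c\Lambda_N$. None exist if $\log m\ge C\Lambda_N$.*

(ii) *Suppose that the errors are independent, and let $\pi=\mathbb P(T>\beta\mid\text{Phase I})$. If $\log m\le c\Lambda_N$, then for each $\alpha_0\in(0,1)$ some bounded estimators give $\pi\to\alpha_0$ in probability, uniformly over $\Theta$. On the other hand, for any $m\to\infty$, any bounded estimators and any $\delta\in(0,1/2)$,*

$$\inf_{\Theta}\mathbb P(\delta\le\pi\le1-\delta)\le C_\delta\Lambda_N/\log m+o(1).$$

Part (ii) concerns a single control limit. It covers data-driven limits too, since these can be absorbed into $\hat s$, provided the result is bounded. When $\log m\gg\Lambda_N$, there are curves for which the fitted chart almost never signals or almost always signals.

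For a bounded example, take independent errors with density proportional to $(\omega^2-t^2)_+^{\alpha-1}$, where $\omega$ makes $\operatorname{median}|e_0|=1$. If $\alpha>5$, this density has the four continuous derivatives required by WZL and meets the conditions of Theorem 3. Here $\lambda\asymp m^{1/\alpha}$. For $r=4$ the limit is therefore attainable exactly when $m=o(N^{4\alpha/9})$.

### 3.2. Comparisons with other approaches

For $r=4$ and normal errors, the ranges are as follows.

| Approach | Range of $\lambda$ |
|---|---|
| WZL, Theorem 1(i) | $o(N^{4/9}L^{-4/3})$ |
| The same argument at Stone's uniform rate | $o(N^{4/9}L^{-4/9})$ |
| Any method with negligible error at most locations | at most $o(N^{4/9})$, by Theorem 1(ii) |
| All bounded estimators | up to exact order $N^{4/9}L^{5/9}$ |

The quantity $1/\Lambda_N=\rho_N/L$ is familiar for kernel estimators. It is the scale on which their maximal stochastic error fluctuates at the optimal bandwidth [Bickel and Rosenblatt (1973)]. Theorem 1 shows that no choice of bounded estimators removes such fluctuations from $T$.

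Its proof combines two known uses of integration by parts. One is the van Trees inequality [Gill and Levit (1995)]. The other bounds the Gaussian surface area of convex sets [Ball (1993), Nazarov (2003)] and is closely tied to anti-concentration of Gaussian maxima [Chernozhukov, Chetverikov and Kato (2015)]. Here that argument is applied to the joint law of parameter and data.

The estimator (4) also has precedents. Estimating an exponential by a series of products of independent estimates comes from simulation [Bhanot and Kennedy (1985); see also the Poisson estimator in Beskos et al. (2006)]. Unbiased estimation of polynomials of logarithmic degree underlies the work of Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Han, Jiao and Mukherjee (2020) on nonsmooth functionals. Kerkyacharian and Picard (1996) separate resolution levels when estimating a cubic functional. In (4) each level receives its own degree, and the degrees decrease geometrically. This is what matches the lower bound without an iterated logarithmic loss.

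## 4. Discussion

At the boundaries found here, $m$ is much larger than $N$. It is a power of $N$ in the bounded example, and exponential in a power of $N$ for normal errors. The norming constants would therefore have to come from a model for the noise. As in Theorem 1(i) of WZL, we have treated them as given. The estimator (5) establishes what is possible asymptotically and has not been tuned for practice.

The constants $c_*$ and $C_*$ are not matched. Also, Theorem 2 does not contain the theorem of WZL, which in its smaller range permits clustered extremes and sparse dependent profiles. Finally, the lower bounds remain valid if the Phase I centers are unknown, but the positive results have been proved only for known centers.

## Appendix: Conditions of Theorems 1–3

**Condition 1 (Dependence condition).** As in WZL, $e_j=G(\varepsilon_j,\varepsilon_{j\pm1},\dots)$ with i.i.d. innovations. Let $e_0(k)$ result from replacing the $\varepsilon_i$, $|i|>k$, by independent copies. Then $\|e_0-e_0(k)\|_q=O(\kappa^k)$ for some $q>0$ and $\kappa\in(0,1)$.

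**Condition 2 (Location condition).**

(a) Uniformly over intervals $I\subset[0,1]$, $\#\{j:x_j\in I\}=N|I|+O(N^{2/3})$.

(b) Unless the errors are independent, $\max_{i,j}|x_{i,j+1}-x_{i,j}|=O(N^{-1/3})$.

Part (a) is weaker than the location condition of WZL. Both parts hold for a common equispaced grid of $m_1$ points with $n=O(m_1^2)$.

**Condition 3 (Smoothness condition).** The density $f$ of $e_0$ is bounded and twice continuously differentiable, with $f(0)>0$ and $f(1)+f(-1)>0$.

**Condition 4 (Information condition).** One of the following holds.

(a) The errors are independent, $f\in C^1(\mathbb R)$, and $\mathbb E\{(1+|e_0|)|f'(e_0)/f(e_0)|\}^4<\infty$.

(b) The errors are Gaussian, with spectral density bounded away from zero and infinity.

**Condition 5 (Gumbel tail condition).** We have $\lambda\to\infty$ and $\log\lambda=o(\log m)$. For some $p_\pm>0$ with $p_++p_-=1$,

$$\sup_{|z|\le\log\lambda}\big|e^zm\,\mathbb P(\pm e_0>\beta+\gamma z)-p_\pm\big|\to0.$$

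Moreover, with $v=\beta-\gamma\log\lambda$,

$$m\sum_{1\le d\le\log^2m}\mathbb P(|e_0|>v,\ |e_d|>v)\to0.\tag{6}$$

For independent errors, (6) follows from the other requirements. Under Conditions 1, 3 and 5, Lemma 5 below gives (2) with $F(z)=\exp(-e^{-z})$.

**Condition 6 (Weibull tail condition).** We have $|e_0|\le\omega$, and $\mathbb P(\pm e_0>\omega-t)\sim c_\pm t^\alpha$ as $t\downarrow0$, where $\alpha,c_\pm>0$. The norming constants are $\beta=\omega$ and $\gamma=\{m(c_++c_-)\}^{-1/\alpha}$.

For independent errors, Condition 6 gives (2) with $F(z)=\exp\{-(-z)_+^\alpha\}$.

## Supplementary material: Proofs

Throughout, $N$ is large. The constants $c,C$ may depend on $r$, $B$, the error process and the constants in Condition 2. In Section S.1 they may also depend on $\mathcal U$.

### S.1. Proof of Theorem 1

**Lemma 1.** *Let $(\theta,Y)$ have a joint density $p$ that is continuously differentiable in the vector $\theta$ and vanishes for $\theta$ outside a cube. Put $S=\nabla_\theta\log p$, and assume $\mathbb E\|S\|_\infty<\infty$. For each $y$, let $\Gamma(\theta,y)$ be a maximum of finitely many affine functions of $\theta$, with uniformly bounded slopes. Then, for every bounded interval $I$,*

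$$\mathbb E\big[\mathbf 1\{\Gamma\in I\}\|\nabla_\theta\Gamma\|_2^2\big]\le|I|\ \mathbb E|\nabla_\theta\Gamma\cdot S|.$$

*Proof.* Take $\psi$ with $\psi'(t)=|I\cap(-\infty,t]|$. It is convex and nondecreasing, so $\psi(\Gamma)$ is convex in $\theta$.

Fix $y$ and all coordinates except $\theta_a$. The function $\psi'(\Gamma)\partial_a\Gamma$ is nondecreasing in $\theta_a$. Since $\Gamma$ is piecewise affine, the derivative of this function is $\mathbf 1\{\Gamma\in I\}(\partial_a\Gamma)^2$ almost everywhere. Hence

$$\int\mathbf 1\{\Gamma\in I\}(\partial_a\Gamma)^2p\,d\theta_a\le\int p\,d\{\psi'(\Gamma)\partial_a\Gamma\}=-\int\psi'(\Gamma)\,\partial_a\Gamma\,\partial_ap\,d\theta_a.$$

Integrate over the other variables and sum over $a$. The claim follows because $0\le\psi'\le|I|$ and $\nabla_\theta p=0$ wherever $p=0$. ∎

**The prior.** Choose a smooth $\phi\ge0$, supported in $[-1,1]$, whose integer translates sum to one. For an integer $2\le M\le2N^{1/5}$, put $\phi_a(x)=\phi(Mx-a)$, $0\le a\le M$. At most two of these functions are nonzero at any point. Thus $\sum_a\phi_a=1$ and $\sum_a\phi_a^2\ge1/2$ on $[0,1]$.

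Let $(\mu_0,s_0)$ be the center of $\mathcal U$, and set

$$\mu=\mu_0+\sum_a\theta_a\phi_a,\qquad s=s_0+\sum_a\theta_a'\phi_a.$$

The $2M+2$ coefficients, which together form $\theta$, are independent copies of $c_0M^{-r}\xi$. Here $\xi$ has density $c_K(1-\xi^2)_+^K$ with $K\ge2$. For small $c_0$, every such pair lies in $\mathcal U$. Also $c_K\le\sqrt K$, because $(1-\xi^2)^K\ge1-K\xi^2$.

Let $Y$ be the vector of Phase I responses. We claim that

$$\max_a\mathbb E|S_a|\le C\big(M^r+\sqrt{N/M}\big)\qquad\text{if }K=2,\tag{7}$$

$$\mathbb E\|S\|_\infty\le C\big(LM^r+\sqrt{NL/M}\big)\qquad\text{if }K=\lceil L\rceil,\tag{8}$$

where the maximum in (7) is over all coordinates.

The prior contributes at most $CKM^r/(1-\xi^2)$ to a coordinate of $S$. For $K=2$ this has mean $O(M^r)$. For $K=\lceil L\rceil$, splitting according to whether $1-\xi^2\ge e^{-1}$ gives

$$\mathbb E\max_a(1-\xi_a^2)^{-1}\le e+2(2M+2)\sqrt K\,e^{-(K-1)}\le C.$$

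For the likelihood contribution, condition on $\theta$. By Condition 2(a), each $\phi_a$ is nonzero at $O(N/M)$ design points.

Under Condition 4(a), a coordinate of the likelihood score is $-\sum_j\phi_a(x_j)\ell(e_j)/s(x_j)$, where $\ell(t)$ is $f'(t)/f(t)$ or $1+tf'(t)/f(t)$. The summands are independent and centered, with bounded fourth moments and total variance $O(N/M)$. This proves (7).

For (8), use Lemma 8 of Chernozhukov, Chetverikov and Kato (2015). It states that independent centered vectors $X_j\in\mathbb R^d$, $d\ge2$, satisfy

$$\mathbb E\Big\|\sum_jX_j\Big\|_\infty\le C\Big(\max_a\sum_j\mathbb EX_{j,a}^2\Big)^{1/2}\sqrt{\log d}+C\Big(\mathbb E\max_j\|X_j\|_\infty^2\Big)^{1/2}\log d.$$

Here the right side is $O(\sqrt{NL/M}+N^{1/4}L)=O(\sqrt{NL/M})$.

Under Condition 4(b), the covariance matrix $\Sigma$ of the pooled error vector $\mathbf e$ has eigenvalues in $[c,C]$. With $A=\operatorname{diag}\{\phi_a(x_j)/s(x_j)\}$, the two likelihood scores are

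$$\mathbf 1^\top A\Sigma^{-1}\mathbf e\qquad\text{and}\qquad \mathbf e^\top A\Sigma^{-1}\mathbf e-\operatorname{tr}A.$$

The first is centered normal with variance $O(N/M)$. The second is a centered quadratic form in standard normals, whose matrix has bounded operator norm and squared Frobenius norm $O(N/M)$. Both therefore have log moment generating function at most $Ct^2N/M$ for $|t|\le c$. This gives (7), and the exponential bound for a maximum at $t=\sqrt{LM/N}$ gives (8).

**Part (i).** Take $M=\lceil(N/L)^{1/(2r+1)}\rceil$ and $K=\lceil L\rceil$. Then (8) gives $\mathbb E\|S\|_\infty\le C\Lambda_N$. We may assume $z\le\lambda/2$, since the claim is otherwise trivial.

The Phase II errors are independent of $(\theta,Y)$. Condition on them, and suppose $\max_l|e_l|\le2\beta$. For fixed $Y$ the estimators are fixed, so $T$ is a maximum of $2m$ affine functions of $\theta$. Almost everywhere, for a maximizing index $l$,

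$$\nabla_\theta T=\pm\big(\phi_a(l/m),\ e_l\phi_a(l/m)\big)_a\big/\hat s(l/m).$$

Hence $\|\nabla_\theta T\|_1\le C\beta$. Since $T\le B(3+|e_l|)/\hat s(l/m)$, we also have

$$\|\nabla_\theta T\|_2^2\ge\frac{1+e_l^2}{2\hat s(l/m)^2}\ge\frac{T^2}{20B^2}.$$

Apply Lemma 1 with $I=[\beta-z\gamma,\beta+z\gamma]$, which lies above $\beta/2$. It gives

$$c\beta^2\,\mathbb P(T\in I\mid e_1,\dots,e_m)\le Cz\gamma\beta\Lambda_N.$$

Now integrate over the errors. An infimum over $\mathcal U$ is at most a prior average, so (i) follows.

**Part (ii).** Take $M=\lceil N^{1/(2r+1)}\rceil$ and $K=2$. Let $\Gamma=\beta(s-\hat s)\pm(\mu-\hat\mu)$, evaluated at $l/m$. It is affine in $\theta$, with a nonrandom gradient satisfying $\|\nabla\Gamma\|_2^2\ge\beta^2/2$ and $\|\nabla\Gamma\|_1\le2\beta$.

The event $|\Delta_l^\pm|\le z$ implies $|\Gamma|\le Bz\gamma$. By Lemma 1 and (7), its probability under the prior is at most $Cz\Lambda_N^0/\lambda$. Average over $l$ and sum over the signs.

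**Part (iii).** Choose $z$ with $F(z)-F(-z)\ge3/4$. Along a subsequence with $\lambda>C_*\Lambda_N$ we have $\lambda\to\infty$, so (2) gives $\mathbb P(\max_l|e_l|>2\beta)\to0$. With $C_*=2Cz$, the bound in (i) is at most $1/2+o(1)$. The limit is therefore not attained.

Now suppose $\lambda/\Lambda_N\to\infty$. For positive integers $z$ and $N_0$, consider the set

$$\{(\mu,s)\in\Theta:\ \mathbb P(|T-\beta|\le z\gamma)\ge1/z\text{ for all }N\ge N_0\}.$$

The data of both phases are an invertible affine image of a vector with a density. Their law is thus continuous in total variation as a function of $(\mu,s)$, and the set is closed. By (i), it contains no ball.

Since $\Theta$ has nonempty interior in $C^r\times C^r$, Baire's theorem gives a pair outside all these sets. For this pair and each $z$, the displayed probability is below $1/z$ infinitely often. A diagonal choice gives the required subsequence. ∎

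### S.2. The Phase I estimates

In this section and the next, assume Conditions 1–3. All bounds are uniform over $\Theta$.

**Reduction to finite range.** We use the coupling of Zhao, Wei and Lin (2014). Form $e_j(k)$ by replacing the innovations farther than $k$ from $j$, using fresh copies for each $j$. The marginal law is unchanged. For any $y$ and $t>0$, the indicators $\mathbf 1\{e_j\le y\}$ and $\mathbf 1\{e_j(k)\le y\}$ differ with probability at most $2t\|f\|_\infty+Ct^{-q}\kappa^{qk}$. Optimizing over $t$ gives, for some $\kappa_1<1$,

$$\sup_y\mathbb P\big(\mathbf 1\{e_j\le y\}\ne\mathbf 1\{e_j(k)\le y\}\big)\le C\kappa_1^k.\tag{9}$$

Steps 1–3 use the responses only through the $O(N^2)$ indicators $\mathbf 1\{Y_j\le y\}$ with $y\in\mathcal Y=N^{-1}\mathbb Z\cap[-3B,3B]$. Take $k=\lceil L^2\rceil$. By (9), with probability tending to one, replacing all Phase I errors by their coupled versions changes none of these indicators. We make this replacement from now on; independent errors need none. It has three consequences.

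1. Distinct retained stripes are mutually independent. Indeed, by Condition 2(b), $2k$ steps along a profile cover less than the width of a stripe.
2. If every profile is cut into runs of $2k$ consecutive measurements, then the odd runs are mutually independent, and so are the even runs.
3. Within a profile, indicators of half-lines at lag $d\ge1$ have covariance $O(\kappa_1^{d/2})$. For $d>2k$ they are independent. Otherwise, use (9) to compare both with the independent couplings of radius $\lfloor(d-1)/2\rfloor$.

**Counting design points.** Let $w$ be the stripe width. Each stripe contains $Nw\{1+O(N^{-1/30})\}$ points. A group or subgroup consists of every $P$th stripe, for some $P\le6L$. If a cell has length $b\ge N^{-1/4}/2$, then $Pw=O(bN^{-1/30})$. So the number of points of the group in any subinterval $I$ of the cell is

$$(N/P)\{|I|+O(bN^{-1/30})\}.\tag{10}$$

**Lemma 2.** *With probability tending to one, the first group is such that $|V_j|,|W_j|\le C$ and, conditionally on that group,*

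$$|\mathbb EV_j-\mu(x_j)|+|\mathbb EW_j-s(x_j)|\le CN^{-1/2}L^2$$

*for every measurement $j$ of the other two groups.*

*Proof.* By (10), each cell of Step 1 contains at least $cN^{3/4}$ points of the first group. Apply Hoeffding's inequality to the odd and even runs separately. For each $y$ it gives

$$\mathbb P\big(|\hat F(y)-\mathbb E\hat F(y)|>N^{-3/8}L^2\big)\le4e^{-cL^2}.$$

With probability tending to one, no such deviation occurs in any cell at any $y\in\mathcal Y$.

Let $F_e$ be the distribution function of $e_0$, and let $x$ lie in the cell. For $|y|\le3B$, the function $\mathbb E\hat F(y)$ and its derivative are within $CN^{-1/4}$ of $F_e\{(y-\mu(x))/s(x)\}$ and its derivative. Its third derivative is bounded. Monotonicity of $F_e$ and the positivity in Condition 3 then yield

$$|\mu^\circ-\mu(x)|+|s^\circ-s(x)|\le CN^{-1/4},\qquad|\hat f_t-f(t)/s(x)|\le CN^{-1/4}L^2.$$

In particular, the denominators in $V_j$ and $W_j$ are bounded below.

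Put $\delta_1=\mu^\circ-\mu(x_j)$ and $\delta_2=s^\circ-s(x_j)$. Up to errors $O(N^{-1/2}L^2)$, the indicators in $V_j$ and $W_j$ have conditional means

$$\tfrac12+\hat f_0\delta_1\qquad\text{and}\qquad\tfrac12+(\hat f_1-\hat f_{-1})\delta_1+(\hat f_1+\hat f_{-1})\delta_2.$$

Substitution completes the proof. ∎

From now on, condition on such a first group. Let $\Pi_b$ be the $L^2[0,1]$ projection onto piecewise polynomials of degree $r-1$ on the cells of width $b$. Let $g$ be one of $\mu,s,g_+,g_-$. Since $\beta\ge1$, its $C^r$ norm is bounded, and $\|\Pi_bg-g\|_\infty\le Cb^r$.

**Lemma 3.** *Let $\tilde g$ be a fit of width $b\ge N^{-1/4}$ to the pseudo-observations for $g$. Suppose it uses the second group or a subgroup of the third, with stripe period $P$. Then, uniformly in $x$,*

$$|\mathbb E\tilde g(x)-\Pi_bg(x)|\le C(b^rN^{-1/30}+N^{-1/2}L^2),\qquad\operatorname{Var}\tilde g(x)\le\frac{CP}{Nb}.$$

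*Moreover, $\|\bar\mu-\mu\|_\infty+\|\bar s-s\|_\infty\le C\rho_N$ with probability tending to one.*

*Proof.* Rescale a cell to $[0,1]$. By (10), its design distribution is within $O(N^{-1/30})$ of the uniform in Kolmogorov distance. So the normalized Gram matrix is within the same order of its nonsingular Lebesgue counterpart. Thus $\tilde g(x)$ is a weighted sum of $O(Nb/P)$ pseudo-observations, with weights $O\{P/(Nb)\}$. The variance bound follows from the summability of the covariances.

Both the fit and $\Pi_b$ reproduce the Taylor polynomial of $g$ on the cell. The remainder has supremum and total variation $O(b^r)$. Its moments under the design and uniform distributions therefore differ by $O(b^rN^{-1/30})$. Together with Lemma 2, this gives the bound on the mean.

For the last claim, $P=6$ and $b=h$. At any point, each run contributes at most $Ck/(Nh)$ to the centered fit, and the variances of the runs sum to $O\{1/(Nh)\}$. Bernstein's inequality, applied to the odd and even runs, bounds the centered fit by $C\sqrt{L/(Nh)}=O(\rho_N)$ with probability $1-O(1/N)$. Apply this at $r$ equally spaced points in each cell. These values control a polynomial of degree $r-1$ on the whole cell, and the bias is $O(\rho_N)$. ∎

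### S.3. Proof of Theorem 2

Assume Condition 5 as well. Condition also on a second group for which the last conclusion of Lemma 3 holds. Then $\bar s\ge1/(2B)$ and

$$\|u_\pm\|_\infty\le C\lambda\rho_N\le Cc_*L.\tag{11}$$

The constants $C$ below do not depend on $c_*\in(0,1]$.

**Lemma 4.** *If $c_*$ is small enough and $L^{-1/4}<\lambda\rho_N\le c_*L$, then $\hat J/J=1+O_P(L^{-1/3})$.*

*Proof.* It suffices to treat $\hat J_\pm/J_\pm$. Fix the sign and write $g,\bar g,u$ without it. Define

$$u_0=\frac{\lambda(\Pi_hg-\bar g)}{\bar s},\qquad u_\nu=\frac{\lambda(\Pi_{h_\nu}g-\Pi_{h_{\nu-1}}g)}{\bar s}\quad(\nu\ge1).$$

Since $r\ge2$,

$$\Big\|u-\sum_{\nu\le\bar\nu}u_\nu\Big\|_\infty\le C\lambda h_{\bar\nu}^r\le CL^{-1/3}.\tag{12}$$

We also have $|u_\nu|\le Cc_*L2^{-r\nu}$. By Lemma 3, $|\mathbb EU_{\nu,i}-u_\nu|\le\eta$ for some $\eta=O(N^{-c})$, and

$$\operatorname{Var}U_{\nu,i}\le\frac{C\lambda^2L}{Nh_\nu}\le Cc_*^2L^22^\nu.$$

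Choose $c_*$ so small that

$$|u_\nu|\le a_\nu/2,\qquad\operatorname{Var}U_{\nu,i}\le8^\nu a_\nu^2,\qquad\|u\|_\infty\le\epsilon L.\tag{13}$$

Note that $a_\nu\ge\epsilon L^{1/3}/2$, so $D_\nu\le6a_\nu$. The functions $U_{\nu,i}$ are mutually independent.

*Mean.* At any $x$, the factor $a_\nu+U_{\nu,i}$ has its mean in

$$[a_\nu+u_\nu-\eta,\ a_\nu+u_\nu+\eta]\subset[0,2a_\nu].$$

All these means are nonnegative, so the series for $\mathbb EQ_\nu$ can be bounded term by term:

$$e^{u_\nu-\eta}\,\mathbb P\{\operatorname{Poisson}(2a_\nu)\le D_\nu\}\le\mathbb EQ_\nu\le e^{u_\nu+\eta}.$$

The Poisson upper tail is at most $\exp\{2a_\nu(e-1)-5a_\nu\}\le e^{-a_\nu}$. Multiply over $\nu$, use (12), and average over $l$. This gives

$$\mathbb E\hat J_\pm=J_\pm\{1+O(L^{-1/3})\}.$$

*Variance.* By (13), $\|a_\nu+U_{\nu,i}\|_2\le3^{\nu+1}a_\nu$. Independence and Minkowski's inequality give

$$\|Q_\nu\|_2\le e^{-a_\nu}\sum_{d\le D_\nu}\frac{(3^{\nu+1}a_\nu)^d}{d!}\le3^{(\nu+1)D_\nu}.$$

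Since $\sum_{\nu\ge0}(\nu+1)2^{-\nu}=4$, it follows that

$$\Big\|\prod_\nu Q_\nu(x)\Big\|_2\le3^{24\epsilon L}\le N^{27\epsilon}.$$

Given the first two groups, this product uses only data in the cell of width $h$ containing $x$. Its values in nonadjacent cells are therefore independent. Moreover $m\ge\lambda\ge N^{1/4}\ge1/h$, so a fraction $O(h)$ of the pairs $(l,l')$ lie in equal or adjacent cells. Finally, $J_\pm\ge N^{-\epsilon}$ by (13). Hence

$$\operatorname{Var}(\hat J_\pm)/J_\pm^2\le ChN^{56\epsilon}.$$

This is $O(N^{-c})$ by the choice of $\epsilon$. ∎

The next lemma is a Poisson approximation for a varying boundary, of the kind studied by Hüsler (1983).

**Lemma 5.** *Uniformly over nonrandom arrays with $|z_l^\pm|\le\log\lambda$,*

$$\mathbb P(\pm e_l\le\beta+\gamma z_l^\pm\text{ for all }l,\pm)=\exp\Big(-\frac1m\sum_{l,\pm}p_\pm e^{-z_l^\pm}\Big)+o(1).$$

*Proof.* Couple the errors at radius $k'=\lfloor\frac12\log^2m\rfloor$. By (9), each exceedance indicator changes with probability $o(m^{-3})$. The coupled indicators $X_l$ are $2k'$-dependent, and each has mean at most $2\lambda/m$.

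For such indicators, Theorem 1 of Arratia, Goldstein and Gordon (1989) gives

$$\Big|\mathbb P\Big(\sum_lX_l=0\Big)-e^{-\sum_l\mathbb EX_l}\Big|\le\sum_{|l-l'|\le2k'}\mathbb EX_l\,\mathbb EX_{l'}+\sum_{0<|l-l'|\le2k'}\mathbb EX_lX_{l'}.$$

The first sum on the right is $O(k'\lambda^2/m)=o(1)$. The second is $o(1)$ by (6). Since $v>0$, upper and lower exceedances at one location are disjoint. Condition 5 thus gives $\sum_l\mathbb EX_l=\{1+o(1)\}m^{-1}\sum_{l,\pm}p_\pm e^{-z_l^\pm}$, which proves the claim. ∎

**Completion of the proof.** With probability tending to one,

$$|\log(\hat J/J)|\le CL^{-1/4},\qquad|\log\hat J|\le C\lambda\rho_N.$$

If $\lambda\rho_N\le L^{-1/4}$, this follows from $\hat J=1$ and (11). Otherwise it follows from Lemma 4 and (11). Thus $\|\hat s-\bar s\|_\infty\le C\rho_N$. This proves the stated uniform rate and shows that truncation has no effect.

For fixed $z$, the thresholds in (3) are

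$$z_l^\pm=\Delta_l^\pm+zR_l=\frac{\bar s}{s}(\log\hat J-u_\pm)+z\frac{\hat s}{s}=z+\log J-u_\pm(l/m)+o(1),$$

uniformly in $l$. In the first case they are bounded. In the second, $|z_l^\pm|\le|z|+2\epsilon L+o(1)$, while $\log\lambda\ge L/4$. So Lemma 5 applies in both cases, conditionally on Phase I.

By the definition of $J$,

$$\frac1m\sum_{l,\pm}p_\pm e^{-z_l^\pm}=e^{-z}\{1+o(1)\}.$$

This proves convergence for each $z$. Monotonicity and continuity of the limit make the convergence uniform in $z$. ∎

### S.4. Proof of Theorem 3

Put $H^\pm(y)=m\mathbb P(\pm e_0>\beta+\gamma y)$ and

$$\tau(z)=\frac1m\sum_{l,\pm}H^\pm(\Delta_l^\pm+zR_l).$$

For independent errors and $\beta+\gamma z>0$, (3) implies

$$1-\tau(z)\le\mathbb P(T\le\beta+\gamma z\mid\text{Phase I})\le e^{-\tau(z)}.\tag{14}$$

Under Condition 6, $H^\pm$ converges locally uniformly to a continuous function. Also $\mathbb P(\pm e_0>\omega-t)\asymp\min(t^\alpha,1)$ for $t>0$. Hence, for all $y$,

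$$H^\pm(y)\le C(-y)_+^\alpha,\qquad H^\pm(2y)\le CH^\pm(y).\tag{15}$$

**Sufficiency.** Use Steps 1 and 2 with width $1/\lceil N^{1/(2r+1)}\rceil$, and truncate. Condition on a first group as in Lemma 2. The pseudo-observations are then independent and bounded. By Lemma 3 and Hoeffding's inequality, every fixed moment norm of the pointwise estimation errors is $O(1/\Lambda_N^0)$.

If $\lambda=o(\Lambda_N^0)$, every absolute moment of $\Delta_l^\pm+z(R_l-1)$ therefore tends to zero, uniformly in $l$ and over $\Theta$. The events $\{T\le\beta+\gamma z\}$ and $\{\max_l|e_l|\le\beta+\gamma z\}$ differ with probability at most

$$\frac1m\sum_{l,\pm}\mathbb E\big|H^\pm(\Delta_l^\pm+zR_l)-H^\pm(z)\big|.$$

This tends to zero, by local uniform convergence and the growth bound in (15).

**Necessity.** Suppose that bounded estimators attain the limit. Fix $t\in(0,1)$, and note that $R_l\le\bar R=2B^2$. By Theorem 1(ii), there is a sequence of pairs in $\Theta$ for which

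$$X=\frac1m\#\{(l,\pm):|\Delta_l^\pm|\le t\bar R\}\qquad\text{satisfies}\qquad\mathbb EX\le Ct\Lambda_N^0/\lambda.$$

Along this sequence $\mathbb P(T\le\beta)\to F(0)=1$. By (14), $\tau(0)\to0$ in probability.

Consider a term $H^\pm(\Delta-tR_l)$ of $\tau(-t)$, and apply (15).

- If $\Delta>t\bar R$, the term is zero.
- If $|\Delta|\le t\bar R$, it is at most $Ct^\alpha$.
- If $\Delta<-t\bar R$, it is at most $H^\pm(2\Delta)\le CH^\pm(\Delta)$.

Thus $\tau(-t)\le Ct^\alpha X+C\tau(0)$. By (14),

$$1-e^{-t^\alpha}=\lim\mathbb P(T>\beta-\gamma t)\le\liminf\mathbb E\min\{1,\tau(-t)\}\le Ct^{\alpha+1}\liminf\frac{\Lambda_N^0}{\lambda}.$$

The constant does not depend on $t$. Letting $t\downarrow0$ gives $\Lambda_N^0/\lambda\to\infty$. ∎

### S.5. Proof of Corollary 1

Conditions 1, 3 and 4(b) hold for the stated ARMA processes. By Mills' ratio, uniformly for $|z|\le\log\lambda$,

$$m\mathbb P(\pm e_0>\beta+\gamma z)=\tfrac12e^{-z-z^2/(2\lambda)}\{1+o(1)\}=\tfrac12e^{-z}\{1+o(1)\}.$$

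The absolute correlations at nonzero lags are at most some $\varrho<1$. Considering $e_0+e_d$ and $e_0-e_d$ gives

$$\mathbb P(|e_0|>v,|e_d|>v)\le4\exp\Big\{-\frac{v^2}{\sigma^2(1+\varrho)}\Big\}=m^{-2/(1+\varrho)+o(1)}.$$

This proves (6), so Condition 5 holds. Part (i) now follows from Theorems 1 and 2. For the first claim of (ii), multiply $\hat s$ in (5) by $1+z/\lambda$, where $\exp(-e^{-z})=1-\alpha_0$, and truncate.

For the second claim, any bounded estimators satisfy $\beta+\gamma\Delta_l^\pm\ge c\beta$ and $R_l\ge c$ when $m$ is large. For $y,t\ge0$, the normal tail satisfies $\mathbb P(e_0>y+t)\le e^{-yt/\sigma^2}\mathbb P(e_0>y)$. Since $\beta\gamma=\sigma^2$, this gives $\tau(z)\le e^{-cz}\tau(0)$ for $z>0$.

On the event $\delta\le\pi\le1-\delta$, (14) gives $\tau(0)\le\log(1/\delta)$. Choose $z=z_\delta$ so that $\tau(z)\le\delta/2$ on this event. There, $\mathbb P(\beta<T\le\beta+\gamma z\mid\text{Phase I})\ge\delta/2$. Consequently,

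$$\mathbb P(\delta\le\pi\le1-\delta)\le(2/\delta)\,\mathbb P(|T-\beta|\le z_\delta\gamma),$$

and Theorem 1(i) completes the proof. ∎
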